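# A Short Convergence Proof for a Quadratic Programming Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bencteux, Cancès, Hager and Le Bris studied a decomposition algorithm that minimizes a sum of two quadratic forms over pairs of orthogonal unit vectors. They proved that if all global minimizers are nondegenerate and the starting guess is close enough to the solution set, then a subsequence of the iterates converges to a stationary point. We give a short proof of this theorem that does not need nondegeneracy. When the objective is below the sum of the second smallest eigenvalues of the two matrices, one of the two local subproblems has a unique solution up to sign, and this is enough to produce a stationary limit. The subproblems are never solved, and no continuity or monotonicity of their multipliers is used.

**Key-words:** quadratic programming, orthogonality constraints, decomposition algorithm, eigenvalue interlacing

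## 1 Introduction

Barrault, Cancès, Hager and Le Bris [2] introduced a multilevel domain decomposition method for electronic structure calculations. The model problem behind that method was analyzed by Bencteux, Cancès, Hager and Le Bris [3]. The purpose of this paper is to give a simpler proof of their convergence theorem.

Given real symmetric $n\times n$ matrices $H_1$ and $H_2$ with $n\ge2$, write $q_i(z)=z^\top H_iz$. The problem is

$$
\min\ F(x):=q_1(x_1)+q_2(x_2)\quad\text{subject to}\quad \|x_1\|=\|x_2\|=1,\quad x_1^\top x_2=0, \tag{1}
$$

where $x=(x_1,x_2)$ and the norm is Euclidean. A feasible point $x$ is *stationary* if there are scalars $\lambda_1,\lambda_2,\mu$ such that

$$
H_1x_1=\lambda_1x_1+\mu x_2,\qquad H_2x_2=\mu x_1+\lambda_2x_2. \tag{2}
$$

For $a\ne0$, define

$$
S_i(a)=\arg\min\{q_i(z):\ \|z\|=1,\ a^\top z=0\}.
$$

The algorithm of [3] appears in Figure 1, where $\rho>0$ is fixed. Its local step minimizes over each component in turn. Its global step rotates the resulting orthonormal pair in its own plane, which preserves feasibility. We allow any choice among multiple minimizers, so the sign convention adopted in [3] is included.

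> For $k=0,1,2,\dots$
>
> *Local step.* If $k$ is even (forward mode), choose $y_1^k\in S_1(x_2^k)$ and then $y_2^k\in S_2(y_1^k)$. If $k$ is odd (reverse mode), choose $y_2^k\in S_2(x_1^k)$ and then $y_1^k\in S_1(y_2^k)$.
>
> *Global step.* Define
> $$z^k(s)=\frac{y^k+s\,d^k}{\sqrt{1+s^2}},\qquad d^k=\pm(y_2^k,-y_1^k),\qquad F_k(s)=F(z^k(s)),$$
> taking a sign for which $F_k'(0)\le0$. Set $x^{k+1}=z^k(s_k)$, where $s_k$ minimizes $F_k$ on $[0,-\rho F_k'(0)]$.

*Figure 1: The algorithm of [3].*

Let $\sigma_i$ be the second smallest eigenvalue of $H_i$, counted with multiplicity. Let $\sigma=\sigma_1+\sigma_2$, and let $F_*$ be the minimum value in (1). We prove the following theorem.

**Theorem 1.** *For every starting guess sufficiently close to the set of global minimizers of (1), a subsequence of the iterates $x^k$ converges to a stationary point of (1). More precisely, this conclusion holds for every feasible $x^0$ with $F(x^0)<\sigma$, and it holds for every feasible $x^0$ if $F_*\ge\sigma$.*

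The first sentence is Theorem 1 of [3] without its hypothesis that all global minimizers are nondegenerate. The only earlier proof that we know is the one in [3]. It solves the local subproblem by a case analysis and proves that the multiplier of the orthogonality constraint is continuous away from a degenerate set. It then shows that these multipliers are almost monotone along the iteration, and extracts a common limit. We replace all of this by one observation: descent below $\sigma$ forces uniqueness in one of the two subproblems, and one is enough.

**Remark 1.** The other ingredients are known. The descent estimate for the global step, and the fact that this step equalizes the two multipliers, come from [3]; we reprove both. Passing to the limit in a closed descent map is Zangwill's method [10]. Uniqueness of block minimizers is a familiar hypothesis for coordinate descent over product sets [6, 7], and Xu [9] uses an assumed spectral gap for a similar purpose. Gao, Liu, Chen and Yuan [4] and Wang, Gao and Liu [8] also combine columnwise descent with a rotation that symmetrizes the multipliers. Their methods impose sufficient decrease conditions on the column updates and use a different rotation.

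Section 2 gives a test for stationarity, and Section 3 gives the two properties of the local step that we need. Theorem 1 is proved in Section 4. Section 5, which is not needed for the proof, treats distant starting guesses and shows that the threshold $\sigma$ is sharp.

## 2 Optimality conditions

Define

$$
g(x)=x_1^\top(H_1-H_2)\,x_2 .
$$

**Proposition 1.** *If $x_1\in S_1(x_2)$, $x_2\in S_2(x_1)$ and $g(x)=0$, then $x$ is stationary.*

*Proof.* The vectors $x_1$ and $x_2$ are orthonormal, so the Lagrange multiplier rule applies to both subproblems and gives

$$
H_1x_1=\lambda_1x_1+\mu_1x_2,\qquad H_2x_2=\mu_2x_1+\lambda_2x_2 .
$$

Hence $\mu_1-\mu_2=g(x)=0$, and (2) holds. ∎

## 3 The local step and uniqueness

We use the Courant–Fischer formula [5, §4.2] for the second smallest eigenvalue:

$$
\sigma_i=\min_{\dim V=2}\ \max\{q_i(z):\ z\in V,\ \|z\|=1\}, \tag{3}
$$

where $V$ ranges over the two-dimensional subspaces of $\mathbb R^n$.

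**Lemma 1.** *Let $i\in\{1,2\}$, and let $a$ and $a^k$ be unit vectors.*

*(a) If $u\in S_i(a)$, then $q_i(u)\le\sigma_i$. If the inequality is strict, then $S_i(a)=\{u,-u\}$.*

*(b) If $u^k\in S_i(a^k)$, $a^k\to a$ and $u^k\to u$, then $u\in S_i(a)$.*

*Proof.* (a) A plane attaining the minimum in (3) contains a unit vector orthogonal to $a$, so $q_i(u)\le\sigma_i$. Next, the minimizers of a quadratic form on the unit sphere of a Euclidean space, here $a^\perp$, are the unit vectors of its lowest eigenspace. If $S_i(a)\neq\{u,-u\}$, this eigenspace contains a plane. On the unit circle of that plane $q_i$ equals $q_i(u)$, so (3) gives $\sigma_i\le q_i(u)$.

(b) The limit $u$ is a unit vector orthogonal to $a$. Let $z$ be any other such vector, and put $w^k=z-(z^\top a^k)a^k$. Then $w^k\perp a^k$, so $q_i(u^k)\|w^k\|^2\le q_i(w^k)$. Since $w^k\to z$, we obtain $q_i(u)\le q_i(z)$. ∎

## 4 Convergence of the decomposition algorithm

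We now prove Theorem 1. In Steps 1–3, $x^0$ is any feasible point. Step 4 uses the assumptions on the starting guess.

**Step 1. Descent.**

In the forward mode, $x_1^k$ is admissible in the first subproblem. Since $y_1^k\perp x_2^k$, the vector $x_2^k$ is admissible in the second. The reverse mode is symmetric, so in both modes

$$
q_i(y_i^k)\le q_i(x_i^k),\qquad i=1,2. \tag{4}
$$

The global step allows $s=0$, so $F(x^{k+1})\le F(y^k)\le F(x^k)$. Thus $F(x^k)$ and $F(y^k)$ decrease to a common limit $F_\infty\ge F_*$.

Expanding the quadratic forms gives

$$
F_k(s)=F(y^k)-\frac{\gamma_ks-\beta_ks^2}{1+s^2},
$$

where $\gamma_k=-F_k'(0)=2|g(y^k)|$ and $\beta_k=F(d^k)-F(y^k)$. The $\beta_k$ are bounded, so we can fix $t\in(0,\rho]$ with $t\beta_k\le1/2$ for all $k$. The stepsize $s=t\gamma_k$ is admissible, and therefore

$$
F(y^k)-F(x^{k+1})\ \ge\ \frac{t\gamma_k^2}{2(1+t^2\gamma_k^2)}. \tag{5}
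$$

The left side tends to zero, so $\gamma_k\to0$. Since $0\le s_k\le\rho\gamma_k$, we conclude that

$$
g(y^k)\to0\qquad\text{and}\qquad x^{k+1}-y^k\to0. \tag{6}
$$

**Step 2. The limit of a forward step.**

By compactness, there is a subsequence of even indices $k$ along which $x^k\to x$ and $y^k\to y$, with $x$ and $y$ feasible. By (6), along the same subsequence, $y^{k-1}\to x$ and $x^{k+1}\to y$. Hence *both $x$ and $y$ are limits of subsequences of the iterates*, and

$$
g(x)=g(y)=0. \tag{7}
$$

Lemma 1(b) gives $y_1\in S_1(x_2)$ and $y_2\in S_2(y_1)$. By (4), $q_i(y_i)\le q_i(x_i)$ for $i=1,2$. Both inequalities are equalities, because $F(y)=F_\infty=F(x)$. Since $x_1\perp x_2$ and $x_2\perp y_1$, it follows that

$$
x_1,\,y_1\in S_1(x_2),\qquad x_2,\,y_2\in S_2(y_1). \tag{8}
$$

**Step 3. The case $F_\infty<\sigma$.**

Here $q_1(y_1)+q_2(y_2)<\sigma_1+\sigma_2$, so at least one of the following cases occurs. We apply Lemma 1(a) to (8), and use $S_i(-a)=S_i(a)$.

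- If $q_1(y_1)<\sigma_1$, then $y_1=\pm x_1$. Hence $x_1\in S_1(x_2)$ and $x_2\in S_2(x_1)$.
- If $q_2(y_2)<\sigma_2$, then $x_2=\pm y_2$. Hence $y_1\in S_1(y_2)$ and $y_2\in S_2(y_1)$.

By (7) and Proposition 1, $x$ is stationary in the first case and $y$ is stationary in the second.

**Step 4. The starting guess.**

Suppose that $F_*<\sigma$. If $F(x^0)<\sigma$, then $F_\infty<\sigma$ and Step 3 applies. By continuity, this covers all feasible $x^0$ close enough to the solution set.

Suppose instead that $F_*\ge\sigma$. For any feasible $x^0$, Lemma 1(a) gives $F(y)\le\sigma\le F_*$. Thus $y$ is a global minimizer. In particular $y_1\in S_1(y_2)$ and $y_2\in S_2(y_1)$, so $y$ is stationary by (7) and Proposition 1.

Finally, the algorithm uses $x^0$ only through the hyperplane $(x_2^0)^\perp$. An infeasible guess near the solution set can therefore be orthonormalized by the Gram–Schmidt process, second component first, without changing the later iterates. This operation is continuous near the feasible set and fixes each feasible point, so the guess remains near the solution set. This completes the proof of Theorem 1. ∎

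**Remark 2.** The authors of [3] suggest, on numerical evidence, that the bound on the stepsize is unnecessary. Suppose that $x^{k+1}$ minimizes $F$ over all rotations $y^k\cos\theta+d^k\sin\theta$. Then (5) still holds, so $g(y^k)\to0$. Also $g(x^{k+1})=0$, because the derivative with respect to $\theta$ vanishes at the minimizer. Thus (7) and (8) remain valid, and so do Steps 3 and 4. Under the assumptions of Theorem 1, at least one of the two sequences $(x^k)$ and $(y^k)$ then has a stationary limit point.

## 5 Distant starting guesses

The same proof applies to all feasible starting guesses whose second component avoids one hyperplane.

**Corollary 1.** *Let $f$ be an eigenvector of $H_1$ for $\sigma_1$. If $x^0$ is feasible and $f^\top x_2^0\ne0$, then a subsequence of the iterates of Figure 1 converges to a stationary point.*

*Proof.* Suppose first that $H_1$ has an eigenvalue smaller than $\sigma_1$, with eigenvector $e$. The vector $v=(f^\top x_2^0)e-(e^\top x_2^0)f$ is orthogonal to $x_2^0$ and satisfies $q_1(v)<\sigma_1\|v\|^2$. Hence $q_1(y_1^0)<\sigma_1$. Lemma 1(a) gives $q_2(y_2^0)\le\sigma_2$, so $F_\infty\le F(y^0)<\sigma$ and Step 3 applies.

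Otherwise $\sigma_1$ is the smallest eigenvalue of $H_1$. By Lemma 1(a), the limit $y_1$ of Step 2 then minimizes $q_1$ on the whole unit sphere, so $y_1\in S_1(y_2)$. By (7), (8) and Proposition 1, $y$ is stationary. ∎

The inequality $F(x^0)<\sigma$ in Theorem 1 cannot be replaced by $F(x^0)\le\sigma$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and take

$$
H_1=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad H_2=2H_1,\qquad x^0=(e_3,e_2).
$$

Then $F(x^0)=\sigma=0$. Both quadratic forms vanish on $e_1^\perp$ and on $e_2^\perp$, so every admissible vector solves the subproblems on these planes. Moreover, $g$ vanishes whenever one component equals $e_3$.

The forward mode may therefore return $y^0=(e_1,e_3)$, and the global step leaves this point fixed. The reverse mode may then return $y^1=(e_3,e_2)=x^0$, which the global step also leaves fixed. These choices obey the sign convention of [3], and they can be repeated forever. Neither point of the cycle is stationary, since

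$$
H_2e_2=2e_1\notin\operatorname{span}\{e_2,e_3\},\qquad H_1e_1=e_2\notin\operatorname{span}\{e_1,e_3\}.
$$

## 6 Conclusions

In the limit, a forward step passes from $x$ to $y$ through the point $(y_1,x_2)$, which is optimal in each component separately. The global steps make $g$ vanish at $x$ and at $y$. Below the level $\sigma$, the intermediate point agrees up to sign with one of these two points, and that point is stationary. This is why no nondegeneracy assumption is needed.

As in [3], the conclusion concerns a subsequence of the iterates for the model problem (1). We make no claim about convergence of the whole sequence or about the multilevel method of [2].
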